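\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof that Wide and Deep Neural Networks\\ Are Optimal Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that fits noisy labels exactly can still attain the smallest possible probability of misclassification. Radhakrishnan, Belkin and Uhler proved this for infinitely wide and deep networks whose activation function is matched to the dimension of the data. Their proof bounds the Neural Tangent Kernel through a series of comparison systems and then adapts the consistency proof for the Hilbert kernel estimate. Here we give a short, self-contained proof of the full theorem. The infinite depth kernel $\psi$ solves Schr\"oder's equation $\psi\circ\check\phi=\check\phi'(0)\,\psi$, where $\check\phi$ is the dual activation. Because of this equation, the weight of a random training example has a tail like that of the payoff in the St.~Petersburg game, and optimality follows from one truncation and Chebyshev's inequality. The argument needs no power-law upper bound on the kernel. This closes a gap: we show that the upper bound used in the original proof holds if and only if the Hermite coefficients of the activation satisfy a $k\log k$ condition, whereas optimality holds regardless.
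\end{abstract}

\section{Introduction}

A classifier is \emph{Bayes optimal}, or \emph{consistent}, if its error approaches the best achievable error as the training set grows. Radhakrishnan, Belkin and Uhler~\cite{RBU} found explicit neural networks with this property. They used the Neural Tangent Kernel (NTK)~\cite{JGH} to describe infinitely wide networks trained by gradient descent, let the depth tend to infinity, and showed that the resulting classifier is optimal once two Gaussian moments of the derivative of a centered activation are tuned to the dimension $d$.\footnote{All numbering and all comments on~\cite{RBU} refer to the arXiv version of April 2022.}

Their proof has two long parts. The first shows that the rescaled NTK tends to a kernel comparable to $\|x-\tilde x\|^{-d}$ near the diagonal. It uses four piecewise-defined comparison maps, a surrogate kernel recursion and three inductions. The second transports the data to $\mathbb R^d$ by stereographic projection and follows the order-statistics argument by which Devroye, Gy\"orfi and Krzy\.zak~\cite{DGK} proved consistency of the smoother with the \emph{Hilbert kernel} $\|x-\tilde x\|^{-d}$, importing several steps from that paper. Related work has extended~\cite{DGK} to manifolds by reduction to the Euclidean case~\cite{WS}, found convergence rates~\cite{MS}, studied exponents other than $d$~\cite{BKS}, and obtained singular kernel classifiers from other limits of the NTK~\cite{EMG}. We know of no other proof of the theorem of~\cite{RBU}.

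In this work, we replace both parts by three elementary lemmas:
\begin{enumerate}
\item \emph{The depth limit is an average.} The NTK recursion telescopes. After rescaling it is a Ces\`aro mean, and its limit solves Schr\"oder's equation.
\item \emph{The equation controls the singularity.} One identity relates the radii of two level sets of the limiting kernel.
\item \emph{The weighted vote obeys a weak law.} Truncating the weights and applying Chebyshev's inequality shows that the vote has the correct sign.
\end{enumerate}
We use no lemma of~\cite{RBU} and no consistency theorem. Beyond the recursion that defines the model, the outside ingredients are Hermite expansions and Lebesgue's differentiation theorem. The proof of optimality is contained in Supplementary Information~\ref{app:A} and~\ref{app:B}.

The tools are classical, and our contribution is to combine them so that two-sided estimates on the kernel become unnecessary. Solving Schr\"oder's equation by normalized iterates goes back to Koenigs~\cite{Koenigs}; see~\cite{Seneta} for real functions and~\cite[Ch.~I]{AN} for branching processes. The truncation is the one in Feller's weak law for the St.~Petersburg game~\cite{Feller}. Liang and Tran-Bach~\cite{LT} treated dual activations as generating functions of branching processes and brought the Kesten--Stigum $k\log k$ condition~\cite{KS} into the study of deep kernels. From~\cite{RBU} we keep two ideas: controlling the iterates by infinite products, and turning the kernel machine into a weighted vote because its Gram matrix becomes diagonal.

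\section{Optimality of Infinitely Wide and Deep Neural Networks}
\label{sec:results}

We work in the setting of~\cite{RBU}. Let $\mathcal S^d$ be the unit sphere in $\mathbb R^{d+1}$, $d\ge1$, with surface measure $\sigma$, and let $\mathcal S^d_+$ consist of its points with non-negative coordinates. The training examples $(x^{(i)},y^{(i)})\in\mathcal S^d_+\times\{-1,1\}$ are i.i.d., and $x^{(1)}$ has a density $\mu$ with respect to $\sigma$. No regularity is required of $\mu$ or of $\eta(x)=\E[y^{(1)}\mid x^{(1)}=x]$.

The activation $\phi$ is locally absolutely continuous. For $g\sim\mathcal N(0,1)$, put
\[
A=\E[\phi(g)],\qquad A'=\E[\phi'(g)],\qquad B'=\E[\phi'(g)^2].
\]
The standing assumptions, as in~\cite{RBU}, are $B'<\infty$ and the normalization $\E[\phi(g)^2]=1$. We write $\phi=\sum_{k\ge0}c_kh_k$ in the orthonormal Hermite basis and set $p_k=c_k^2$.

Let $K^{(L)}$ be the infinite width NTK of the fully connected network with $L$ hidden layers and no biases; it is given by Eq.~\eqref{eq:recursion} below. The classifier of interest is
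\begin{equation}\label{eq:classifier}
m_n(x)=\lim_{L\to\infty}\sign\Big(y\,\big(K_n^{(L)}\big)^{-1}K^{(L)}(X,x)\Big),
\end{equation}
where $y$ is the row vector of labels, $K_n^{(L)}$ is the matrix with entries $K^{(L)}(x^{(i)},x^{(j)})$, and $K^{(L)}(X,x)$ is the column vector with entries $K^{(L)}(x^{(i)},x)$.

\subsection*{Infinite depth produces a singular kernel.}

\begin{theorem}\label{thm:kernel}
Suppose that $\phi$ is nonlinear, $A=0$ and $A'\ne0$, and put $\alpha=-2\log(A'^2)/\log B'$.
\begin{enumerate}
\item[(a)] There is a continuous $R:(0,\sqrt2\,]\to[0,\infty)$, bounded away from $0$ near $0$, such that for all distinct $x,\tilde x\in\mathcal S^d_+$,
\[
\lim_{L\to\infty}\frac{K^{(L)}(x,\tilde x)}{(L+1)(A')^{2L}}=\frac{R(\|x-\tilde x\|)}{\|x-\tilde x\|^{\alpha}}.
\]
\item[(b)] We have $R(r)=r^{-o(1)}$ as $r\to0$, and $R$ is bounded if and only if $\sum_{k\ge1}p_k\,k\log k<\infty$.
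\end{enumerate}
\end{theorem}

Theorem~1 of~\cite{RBU} asserts that $R$ is always bounded. Part~(b) confirms this for every polynomial activation, and so for the explicit examples given there. In general the assertion fails: Supplementary Information~\ref{app:C} gives a counterexample with $\alpha=d$ for each $d$. Part~(b) plays no role in our proof of optimality.

\subsection*{A singularity of order $d$ yields an optimal classifier.}

The following is the main result of~\cite{RBU} (Theorem~2 there), with no added hypothesis.

\begin{theorem}\label{thm:optimal}
Suppose that
\[
A=0,\qquad A'\neq0,\qquad -\frac{\log(A'^2)}{\log B'}=\frac d2 .
\]
Then, for almost every $x$ under the data distribution, the limit in Eq.~\eqref{eq:classifier} exists almost surely and
\[
\lim_{n\to\infty}\PP\Big(m_n(x)\in\argmax_{\tilde y\in\{-1,1\}}\PP\big(y^{(1)}=\tilde y\mid x^{(1)}=x\big)\Big)=1 .
\]
Consequently, the probability that $m_n$ misclassifies a fresh example tends to the Bayes risk.
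\end{theorem}

The third hypothesis says that $\alpha=d$. It excludes linear $\phi$, for which the quotient is $0/0$. The explicit optimal networks of~\cite{RBU} follow at once (Supplementary Information~\ref{app:D}).

\begin{corollary}\label{cor:examples}
The classifier $m_n$ is Bayes optimal for $\phi=(h_1+h_7)/\sqrt2$ when $d=1$, and for $\phi=\sqrt c\,(h_1+h_3)+\sqrt{1-2c}\,h_2$ with $c=2^{-d/2}$ when $d\ge2$.
\end{corollary}

\section{Outline of the Argument for Theorems~\ref{thm:kernel} and~\ref{thm:optimal}}
\label{sec:outline}

The activation enters the NTK only through the following function, introduced in~\cite{DFS}.

\begin{definition}
The \textbf{dual activation} of $\phi$ is $\check\phi(z)=\E[\phi(g_1)\phi(g_2)]$, where $g_1,g_2$ are jointly Gaussian with mean $0$, variance $1$ and correlation $z$. We abbreviate $f=\check\phi$ and write $f^{(L)}$ for the $L$-fold iterate, with $f^{(0)}(z)=z$.
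\end{definition}

\noindent\textbf{The NTK Recursion~\cite{JGH}.} On the sphere, $K^{(L)}(x,\tilde x)$ depends only on $z=x^T\tilde x$, and
\begin{equation}\label{eq:recursion}
K^{(0)}(z)=z,\qquad K^{(L)}(z)=f^{(L)}(z)+K^{(L-1)}(z)\,f'\big(f^{(L-1)}(z)\big).
\end{equation}

Let $a=f'(0)=A'^2$ and $b=f'(1)=B'$, so that $a=b^{-\alpha/2}$. Eq.~\eqref{eq:recursion} is linear in $K$. Solving it shows that the rescaled NTK has the same limit $\psi$ as $f^{(L)}/a^L$, and shifting $L$ by one gives Schr\"oder's equation
\begin{equation}\label{eq:schroder}
\psi(f(z))=a\,\psi(z).
\end{equation}
A standard example from branching processes shows what to expect. For $f(z)=az/(1-(1-a)z)$ we have $b=1/a$ and $\alpha=2$. Here $\psi(z)=z/(1-z)$, so the limiting kernel is exactly $2x^T\tilde x/\|x-\tilde x\|^2$.

In general, applying $f$ near $z=1$ multiplies the squared distance $2(1-z)$ by about $b$, and it multiplies $\psi$ by exactly $a$. Thus, lowering a high threshold $t$ to $at$ enlarges the area of the cap $\{u:\psi(x^Tu)>t\}$ by a factor of about $b^{d/2}$. This factor is $1/a$ precisely when $\alpha=d$. The weights $W_i=\psi(x^Tx^{(i)})$ then behave like St.~Petersburg payoffs: consecutive scales contribute almost equally to an infinite mean.

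To finish, we show that $m_n(x)=\sign\sum_iy^{(i)}W_i$. Since the mean weight is infinite, the examples close to $x$ decide this vote. Since no single scale dominates, their label noise averages out. Lemma~\ref{lem:vote} makes both statements precise with one second moment bound.

\section{Discussion}

We derived the optimality of infinitely wide and deep classifiers from a functional equation and a weak law of large numbers. We close with three remarks on the argument.

\textbf{Scaling versus Pointwise Bounds.} The proof compares the kernel with itself at neighboring scales, and never bounds it above by the Hilbert kernel. This is why it is short, and also why it covers activations for which $R$ is unbounded.

\textbf{The Hilbert Kernel Estimate.} For bounded real responses, apply Lemma~\ref{lem:vote} with $Y_i$ a small positive multiple of $\epsilon\pm(y^{(i)}-\eta(x))$. This shows that $\sum_iy^{(i)}W_i/\sum_iW_i\to\eta(x)$ in probability. The hypotheses on the weights also hold for $W_i=\|x-x^{(i)}\|^{-d}$, whose tail is asymptotic to a constant times $1/t$ for almost every $x$ with $\mu(x)>0$. The pointwise consistency theorem of~\cite{DGK} is therefore a by-product.

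\textbf{Finite Samples and Finite Networks.} Suppose that $\alpha=d$ and $R$ is bounded. At almost every $x$ with $\mu(x)\eta(x)\ne0$, the quantities $G(T)$ and $M(T)$ in Eq.~\eqref{eq:chebyshev} have orders $1/T$ and $\log T$. Taking $T=n\sqrt{\log n}$ shows that $m_n(x)$ differs from the Bayes prediction with probability $O((\log n)^{-1/2})$, where the constant depends on $x$, $\phi$ and the distribution. A bound of this order for the Hilbert kernel appears in~\cite{MS}. Like~\cite{RBU}, we send width, depth and sample size to infinity in that order, and we make no claim about finite networks.

\newpage
\appendix
\noindent{\huge\bfseries Supplementary Information}

\section{Preliminaries on Dual Activations and Densities}
\label{app:A}

We use two standard facts.

\medskip
\noindent\textbf{Hermite Expansions} (see~\cite{DFS}). If $\phi=\sum_kc_kh_k$ satisfies the standing assumptions, then $f(z)=\sum_kp_kz^k$ and $\phi'=\sum_{k\ge1}\sqrt k\,c_kh_{k-1}$. In particular, $\sum_kp_k=1$, $p_0=A^2$, $a=p_1=A'^2$ and $b=\sum_kkp_k=B'$.

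\medskip
\noindent\textbf{Lebesgue Differentiation} (see~\cite[Ch.~2]{Mattila}). If $F\in L^1(\sigma)$, then for $\sigma$-almost every $x$ the average of $F$ over the cap $\{u:\|u-x\|<r\}$ tends to $F(x)$ as $r\to0$. The area of this cap is asymptotic to $v_dr^d$, where $v_d$ is the volume of the unit ball of $\mathbb R^d$. Hence, at such $x$,
\begin{equation}\label{eq:lebesgue}
\lim_{r\to0}\ r^{-d}\int_{\|u-x\|<r}F\,d\sigma=v_dF(x).
\end{equation}

From now on, $\phi$ is nonlinear with $A=0$ and $A'\ne0$. Then $p_0=0$ and $0<a<1<b<\infty$. The power series shows that $f$ is a convex increasing bijection of $[0,1]$, that $f(z)/z$ is increasing and less than $1$ on $(0,1)$, and that
\begin{equation}\label{eq:near0}
a\le \frac{f(z)}z\le f'(z)\le a+bz\qquad(0<z<1).
\end{equation}
It also shows that the slope
\begin{equation}\label{eq:slope}
s(z)=\frac{1-f(z)}{1-z}=\sum_{k\ge1}p_k\,(1+z+\dots+z^{k-1})
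\end{equation}
is strictly increasing on $[0,1)$, with $s(0)=1$ and $s(z)\to b$ as $z\to1$.

\section{Proofs of Theorem~\ref{thm:kernel}(a) and Theorem~\ref{thm:optimal}}
\label{app:B}

We begin by identifying the infinite depth kernel.

\begin{lemma}\label{lem:limit}
For $z\in[0,1)$, the sequences $f^{(L)}(z)/a^L$ and $K^{(L)}(z)/((L+1)a^L)$ have the same finite limit $\psi(z)$. The function $\psi$ is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$ and satisfies Eq.~\eqref{eq:schroder}.
\end{lemma}

\begin{proof}
Both sequences vanish at $z=0$. Fix $z\in(0,1)$ and let $z_j=f^{(j)}(z)$. By induction $z_j\le z\,(f(z)/z)^j$, so $\sum_jz_j<\infty$. In the products
\[
\frac{z_L}{a^L}=z\prod_{j=0}^{L-1}\frac{f(z_j)}{az_j}
\qquad\text{and}\qquad
D_L:=\prod_{j=0}^{L-1}\frac{f'(z_j)}{a},
\]
the $j$th factor lies in $[1,1+bz_j/a]$ by Eq.~\eqref{eq:near0}. They therefore converge to finite positive limits $\psi(z)$ and $D$. Dividing Eq.~\eqref{eq:recursion} by $a^LD_L$ gives
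\[
\frac{K^{(L)}(z)}{a^LD_L}=\frac{z_L}{a^LD_L}+\frac{K^{(L-1)}(z)}{a^{L-1}D_{L-1}}=\dots=\sum_{j=0}^L\frac{z_j}{a^jD_j}.
\]
The summands tend to $\psi(z)/D$, and hence so does their average. Thus $K^{(L)}(z)/((L+1)a^L)\to\psi(z)$.

Eq.~\eqref{eq:schroder} is the limit of $f^{(L)}(f(z))/a^L=a\,f^{(L+1)}(z)/a^{L+1}$. As a limit of convex functions, $\psi$ is convex. It vanishes at $0$ and is positive on $(0,1)$, so it is continuous and strictly increasing. Finally, $f$ maps $[0,1)$ onto itself, so Eq.~\eqref{eq:schroder} gives $\sup\psi=a\sup\psi$, which forces $\sup\psi=\infty$.
\end{proof}

Next we describe the level sets of the kernel. For $t\ge0$, define
\[
\rho(t)=\sqrt{2-2\psi^{-1}(t)}\qquad\text{and}\qquad q(t)=t\,\rho(t)^\alpha .
\]
Then $\rho$ is a continuous decreasing bijection from $[0,\infty)$ to $(0,\sqrt2\,]$. For distinct $x,u\in\mathcal S^d_+$, the inequality $\psi(x^Tu)>t$ is equivalent to $\|u-x\|<\rho(t)$.

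\begin{lemma}\label{lem:scaling}
We have $\lim_{t\to\infty}q(at)/q(t)=1$ and $\inf_{t\ge1}q(t)>0$.
\end{lemma}

\begin{proof}
Let $t>0$ and $z=\psi^{-1}(t)$. By Eq.~\eqref{eq:schroder}, $\psi^{-1}(at)=f(z)$. Since $a=b^{-\alpha/2}$,
\begin{equation}\label{eq:ratio}
\frac{q(at)}{q(t)}=a\left(\frac{1-f(z)}{1-z}\right)^{\alpha/2}=\left(\frac{s(z)}{b}\right)^{\alpha/2}.
\end{equation}
This ratio tends to $1$ as $t\to\infty$. It is also at most $1$, so repeatedly replacing $t\ge1$ by $at$ gives $q(t)\ge\min_{[a,1]}q>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(a)]
By Lemma~\ref{lem:limit}, the limit formula holds with $R(r)=r^\alpha\psi(1-r^2/2)$. Since $R(\rho(t))=q(t)$, Lemma~\ref{lem:scaling} bounds $R$ away from $0$ on $(0,\rho(1)]$.
\end{proof}

The last ingredient is a version of Feller's weak law~\cite{Feller} for weighted votes.

\begin{lemma}\label{lem:vote}
Let $(W_i,Y_i)$ be i.i.d.\ copies of $(W,Y)$, where $0\le W<\infty$, $|Y|\le1$, and $G(t)=\PP(W>t)$ is continuous. Suppose that $\E[W]=\infty$ and that, for some $a\in(0,1)$ and $\theta>0$,
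\[
\frac{a\,G(at)}{G(t)}\to1\qquad\text{and}\qquad\E[Y\mid W>t]\to\theta\qquad\text{as }t\to\infty.
\]
Then $\PP\big(\sum_{i=1}^nY_iW_i>0\big)\to1$.
\end{lemma}

\begin{proof}
Let $M(T)=\E[\min(W,T)]=\int_0^TG(t)\,dt$. Since $\E[W]=\infty$, the function $G$ is positive and $M(T)\to\infty$. For fixed $k$, integrating over the intervals $[a^{j+1}T,a^jT]$ with $0\le j<k$ gives
\[
\frac{M(T)}{T\,G(T)}\ \ge\ (1-a)\sum_{j=0}^{k-1}\frac{a^jG(a^jT)}{G(T)}\ \longrightarrow\ (1-a)k\qquad(T\to\infty).
\]
As $k$ is arbitrary, $T\,G(T)/M(T)\to0$.

The truncated vote $Z=Y\min(W,T)$ satisfies $\E[Z^2]\le T\,M(T)$. Because $M(T)\to\infty$, it also satisfies
\[
\E[Z]=\int_0^T\E[Y\mid W>t]\,G(t)\,dt=(\theta+o(1))\,M(T),
\]
so $\E[Z]\ge\theta M(T)/2$ for large $T$. Truncation changes the sum only if some $W_i$ exceeds $T$. For large $T$ and all $n$, a union bound and Chebyshev's inequality therefore give
\begin{equation}\label{eq:chebyshev}
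\PP\Big(\sum_{i=1}^nY_iW_i\le0\Big)\ \le\ n\,G(T)+\frac{4T}{\theta^2\,n\,M(T)}.
\end{equation}
Fix $\epsilon>0$. Since $G$ is continuous and positive and tends to $0$, for large $n$ we can choose $T_n$ with $nG(T_n)=\epsilon$, and then $T_n\to\infty$. At $T=T_n$ the right-hand side of Eq.~\eqref{eq:chebyshev} equals
\[
\epsilon+\frac{4}{\theta^2\epsilon}\cdot\frac{T_n\,G(T_n)}{M(T_n)},
\]
which tends to $\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Fix $x\in\mathcal S^d_+$ such that $\mu(x)>0$ and Eq.~\eqref{eq:lebesgue} holds for $F=\mu$ and $F=\eta\mu$, both extended by zero to $\mathcal S^d$. Almost every $x$ under the data distribution has these properties.

\emph{The classifier is a weighted vote.} Almost surely, the points $x,x^{(1)},\dots,x^{(n)}$ are distinct. Put $W_i=\psi(x^Tx^{(i)})$. The diagonal entries of $K_n^{(L)}$ all equal $\kappa_L:=K^{(L)}(1)\ge1$, and the other entries tend to $0$ by Lemma~\ref{lem:limit}. Hence $K_n^{(L)}/\kappa_L\to I$. In particular, $K_n^{(L)}$ is invertible for large $L$, and Lemma~\ref{lem:limit} gives
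\[
y\left(\frac{K_n^{(L)}}{\kappa_L}\right)^{-1}\frac{K^{(L)}(X,x)}{(L+1)a^L}\ \longrightarrow\ S_n:=\sum_{i=1}^ny^{(i)}W_i\qquad(L\to\infty).
\]
Each $W_i$ has no atoms, because $\psi$ is injective and the level sets of $u\mapsto x^Tu$ are $\sigma$-null. Thus $S_n$ is a sum of independent variables without atoms, so $S_n\ne0$ almost surely. Positive factors do not change signs. The limit in Eq.~\eqref{eq:classifier} therefore exists almost surely, and $m_n(x)=\sign S_n\in\{-1,1\}$.

\emph{The vote has the correct sign.} The event $W_1>t$ says that $\|x^{(1)}-x\|<\rho(t)$. By Eq.~\eqref{eq:lebesgue} and $\alpha=d$, as $t\to\infty$,
\[
G(t):=\PP(W_1>t)\sim v_d\,\mu(x)\,\rho(t)^d=v_d\,\mu(x)\,\frac{q(t)}{t}
\qquad\text{and}\qquad
\E[y^{(1)}\mid W_1>t]\to\eta(x).
\]
Lemma~\ref{lem:scaling} now gives $aG(at)/G(t)\to1$ and $\E[W_1]=\int_0^\infty G(t)\,dt=\infty$. If $\eta(x)\ne0$, then Lemma~\ref{lem:vote} with $Y_i=y^{(i)}\sign\eta(x)$ and $\theta=|\eta(x)|$ yields $\PP(m_n(x)=\sign\eta(x))\to1$, and $\sign\eta(x)$ is the more likely label. If $\eta(x)=0$, both labels are maximizers and there is nothing more to prove.

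Finally, the probability of misclassification exceeds the Bayes risk by
\[
\int|\eta(x)|\ \PP\big(m_n(x)\ne\sign\eta(x)\big)\,\mu(x)\,d\sigma(x),
\]
which tends to $0$ by dominated convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:kernel}(b) and an Activation with Unbounded $R$}
\label{app:C}

This section is not needed for Theorem~\ref{thm:optimal}. The comparison of a sum with an integral below is the usual route to the $k\log k$ condition for branching processes; see~\cite[Ch.~I]{AN}.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(b)]
Recall that $R(\rho(t))=q(t)$. The function $\log q$ is continuous on $(0,\infty)$, and $\log q(t)-\log q(at)\to0$ by Lemma~\ref{lem:scaling}. Summing $O(\log t)$ such differences gives $\log q(t)=o(\log t)$. Hence $\alpha\log(1/\rho(t))=\log t-\log q(t)\sim\log t$, and so $R(r)=r^{-o(1)}$.

Since $\rho$ decreases, $q\le2^{\alpha/2}$ on $[0,1]$ and $q\le q(a^{-N})/a$ on $[a^{-N},a^{-N-1}]$. Thus $R$ is bounded if and only if the sequence $q(a^{-N})$, $N\ge0$, is bounded. Let $u_j=\psi^{-1}(a^{-j})$, so that $u_j\uparrow1$ and $f(u_j)=u_{j-1}$. By Eq.~\eqref{eq:ratio},
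\[
q(a^{-N})=q(1)\prod_{j=1}^N\left(\frac{b}{s(u_j)}\right)^{\alpha/2},
\]
which is bounded if and only if $\sum_j(b-s(u_j))<\infty$. The function $b-s$ is positive and decreasing, and for $j\ge1$,
\[
\int_{u_{j-1}}^{u_j}\frac{du}{1-u}=\log s(u_j)\in[\log s(u_1),\log b]\subset(0,\infty).
\]
The series therefore converges if and only if the following integral, computed from Eq.~\eqref{eq:slope}, is finite:
\[
\int_0^1\frac{b-s(u)}{1-u}\,du
=\sum_{k\ge2}p_k\sum_{i=1}^{k-1}\int_0^1\frac{1-u^i}{1-u}\,du
=\sum_{k\ge2}p_k\sum_{i=1}^{k-1}\Big(1+\frac12+\dots+\frac1i\Big).
\]
The inner sum is asymptotic to $k\log k$, which proves the criterion.
\end{proof}

\noindent\textbf{An Example in Every Dimension.} Let $(\pi_k)_{k\ge4}$ be the probability distribution proportional to $(k\log k)^{-2}$. Its mean $\nu$ lies in $(4,\infty)$, while $\sum_k\pi_k\,k\log k=\infty$. For $a\in(0,1)$, let
\[
\phi=\sqrt a\,h_1+\sqrt{1-a}\,\sum_{k\ge4}\sqrt{\pi_k}\,h_k .
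\]
This series and its termwise derivative converge in Gaussian $L^2$. Hence $\phi$ satisfies the standing assumptions, with $A=0$, $A'^2=a$ and $B'=a+(1-a)\nu$. The exponent $\alpha$ is continuous in $a$. It tends to $\infty$ as $a\to0$ and to $2/(\nu-1)<1$ as $a\to1$. So for every $d\ge1$, some $a$ gives $\alpha=d$. This activation satisfies the hypotheses of Theorem~\ref{thm:optimal}, and its $R$ is unbounded by Theorem~\ref{thm:kernel}(b).

The step of~\cite[Supplementary Information~B]{RBU} that fails for this activation is the passage from secant lines of slope $b-\hat\epsilon$ to the limit $\hat\epsilon\to0$. The constants in the resulting upper bounds depend on $\hat\epsilon$ and need not stay bounded.

\section{Proof of Corollary~\ref{cor:examples}}
\label{app:D}

\begin{proof}
In both cases $\sum_kp_k=1$ and $A=0$. For $d=1$, we have $A'^2=1/2$ and $B'=(1+7)/2=4$. For $d\ge2$, we have $A'^2=c=2^{-d/2}$ and $B'=c+2(1-2c)+3c=2$. Either way $-\log(A'^2)/\log B'=d/2$, so Theorem~\ref{thm:optimal} applies.
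\end{proof}

\end{document}
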